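# On the Optimal Cost of Refuting Theories by Experimenting and Thinking

Claude

*Autonomous unpublished manuscript*

## Abstract

Rivest and Sloan (1993) proposed a model of learning in which a prediction costs $c$ and an experiment costs $d$. They gave the lower bound $2cr+d\,\Omega(\lg r)$ on the expected cost of refuting the $r$ theories that precede the correct one. Keeping their assumptions that predictions are independent fair bits and that planning is free, we study the least cost attainable by any procedure, including procedures tuned to $r$.

- We determine this cost exactly when $d\le 2c$. For every $r\ge1$, the "standard" strategy is optimal if and only if $d\le2c$.
- We determine it to within $O(d)$ for all $c$, $d$ and $r$, with an absolute constant.
- As $d/c\to\infty$, we determine it to within $o(d)$, except near an explicit sequence of thresholds in $r$, at each of which it rises by one experiment.

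We also show that a learner who has only a nonincreasing prior on $r$, with $\lg(r+1)$ of finite mean, can on average save at most the cost of two experiments over the standard strategy.

## 1 Introduction

We ask how much experimental work a scientist can avoid by thinking first. Rivest and Sloan (1993) consider a scientist with a list of theories, of which the first $r$ are wrong and the next is correct. Their Theorem 1 states that the expected cost $f(c,d,r)$ of refuting the wrong ones satisfies

$$f(c,d,r)\ \ge\ 2cr+d\,\Omega(\lg r) \tag{1}$$

for any inference procedure. We know of no later sharpening of this bound. Our results address three questions that it leaves open.

**(1) When is the obvious strategy best?** The argument for (1) passes to a standard strategy, which tests the theories in order against a common list of experiments. We show that this strategy is exactly optimal when $d\le2c$, and only then (Theorem 1).

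**(2) What is the best cost when experiments are expensive?** The argument for (1) does not account for procedures that compute many predictions in order to select a few experiments. Inequality (1) is correct for fixed $c$ and $d$, but such procedures show that it is not uniform in $d/c$. Our main result (Theorem 2) gives matching upper and lower bounds. For example, suppose that $d/c\to\infty$ and $r\ge\sqrt{d/c}$. Then the least cost is

$$2cr+d\left\lceil \lg r-2\lg\lg\frac dc+\lg\frac4{\ln2}\right\rceil+o(d),$$

provided that the quantity being rounded stays bounded away from the integers. The theorem also covers smaller $r$, and it yields a formula accurate to $O(d)$ for all values of the parameters.

**(3) Can one procedure obtain these savings for every $r$?** It cannot. The procedure attaining the cost above is tuned to $r$. Averaged over a nonincreasing prior with $\lg(r+1)$ of finite mean, the standard strategy is within $2d$ of optimal for all $c$ and $d$ (Theorem 3).

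Choosing experiments that refute a given set of theories is a set cover problem. Covers of a fully visible random matrix have been studied by Vercellis (1984) and by Arpino, Dmitriev, and Grometto (2023). Wieland and Godbole (2001) used the second moment method to prove two-point concentration for the related domination number. Our scientist, however, must pay to see each entry of the matrix.

The closest work in that respect concerns finding cliques in a random graph with few probes. From Feige, Gamarnik, Neeman, Rácz, and Tetali (2020) we borrow two ideas: following a greedy phase by exhaustive search, and taking a union bound at an intermediate stage of the probing. Alweiss, Ben Hamida, He, and Moreira (2021) use martingales of conditional probabilities for that problem, and a recent preprint (*The Cost of a Clique*, 2026) determines its fully adaptive threshold. We use none of these results. A cover needs only one favorable entry in each row, and our lower bound requires a different count, which adapts the encoding method of Kleitman and Winston (1982).

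## 2 The Model

Following Rivest and Sloan, we call the scientist Alice.

### 2.1 Theories and experiments

There are theories $\varphi_0,\varphi_1,\ldots$ and experiments $E_0,E_1,\ldots$. Theory $\varphi_i$ predicts the bit $\varphi_{ij}$ for experiment $E_j$, and all these bits are independent and fair. One theory $\varphi_r$ is correct, so the result of $E_j$ is $\chi_j=\varphi_{rj}$. We picture theories as rows and experiments as columns, and we never renumber the theories.

In one step Alice either computes a prediction, at cost $c>0$, or runs an experiment, at cost $d>0$. Theory $\varphi_i$ is *refuted* once, for some $j$, she has computed $\varphi_{ij}$, run $E_j$, and found $\varphi_{ij}\ne\chi_j$. A *procedure* chooses each step from the earlier answers, possibly at random. Planning is free, and we may assume that no step is repeated. We write

$$\lambda=d/c,\qquad L=\lg\lambda,$$

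where $\lg$ is the binary logarithm.

### 2.2 The cost of refuting $r$ theories

For a given procedure, $f(c,d,r)$ is the expected cost incurred until $\varphi_0,\ldots,\varphi_{r-1}$ are all refuted, when $\varphi_r$ is correct. Let $f^*(c,d,r)$ be its infimum over all procedures. Thus $f^*$ is the best right-hand side that an inequality such as (1) can have.

A procedure approaching the infimum may be tuned to $r$. In particular, it may compute predictions of $\varphi_r$. Requiring it to have finite cost for every other correct index would not change $f^*$. Indeed, it can switch after $t$ steps to the standard strategy of Section 3, using fresh experiments, and the extra expected cost tends to zero as $t\to\infty$.

### 2.3 Where the cost goes

Call a computed prediction $\varphi_{ij}$ *false* if $\varphi_{ij}\ne\chi_j$, whether or not Alice ever learns this. At the moment when the first $r$ theories are all refuted, let

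- $K$ be the number of experiments run;
- $r+W$ be the number of false predictions computed from $\varphi_0,\ldots,\varphi_{r-1}$;
- $V$ be the number of predictions computed from the other theories.

Each refuted theory has a false prediction in an experiment that was run. Hence $W\ge0$, and at most $W$ false predictions of these $r$ theories concern experiments that were not run.

**Lemma 1** *For any procedure with $f(c,d,r)$ finite,*
$$f(c,d,r)=2cr+\mathrm E[\,dK+2cW+cV\,].$$

**Proof:** Given the past and all of $\chi$, each new prediction from one of the first $r$ theories is false with probability $1/2$. Summing over steps, the expected number of such predictions is $2\,\mathrm E[r+W]$. ∎

## 3 The standard strategy

The *standard strategy* works on the first unrefuted theory. It checks that theory against the experiments already run, and then against new ones, until the theory is refuted.

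### 3.1 Its cost

This strategy has $W=V=0$, and $\Pr\{K\le k\}=(1-2^{-k})^r$. Its cost is therefore $2cr+d\,h(r)$, where

$$h(r)=\sum_{k\ge0}\left(1-(1-2^{-k})^r\right),\qquad h(0)=0.$$

The $k$th term lies between $1-\exp(-r2^{-k})$ and $\min\{1,r2^{-k}\}$. Thus, for $r\ge1$,

$$\lg r-1\ \le\ h(r)\ \le\ \lceil\lg(r+1)\rceil+2. \tag{2}$$

### 3.2 When is it optimal?

**Theorem 1** *For all $c,d>0$ and $r\ge1$,*
$$f^*(c,d,r)\ \ge\ 2cr+\min\{d,2c\}\,h(r).$$
*Moreover, $f^*(c,d,r)=2cr+d\,h(r)$ if and only if $d\le2c$.*

**Proof:** Take any procedure of finite expected cost. By Lemma 1, the lower bound follows if we show

$$\mathrm E[K+W+V/2]\ \ge\ h(r). \tag{3}$$

Call column $j$ *active* once Alice knows at least two of the $r+1$ bits $\varphi_{0j},\ldots,\varphi_{r-1,j},\chi_j$. She may learn the last of these either by running $E_j$ or by computing $\varphi_{rj}$. Let $Y$ be the number of active columns when she finishes.

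We first show that $\mathrm E[Y]\ge h(r)$. Extend the procedure past its finish so that it activates infinitely many columns. When Alice decides on the step that activates column $j$, she knows exactly one of its $r+1$ bits. The other $r$ bits are uniform and independent of her record and of all other columns. So the error vector $(\varphi_{ij}\oplus\chi_j)_{i<r}$ is uniform and independent of the error vectors of the columns activated earlier.

Every refutation takes place in an active column. Thus $Y\le k$ implies that each of the $r$ coordinates equals $1$ in at least one of the first $k$ error vectors. This has probability $(1-2^{-k})^r$. Summing $\Pr\{Y>k\}$ over $k\ge0$ gives $\mathrm E[Y]\ge h(r)$.

Next we bound $\mathrm E[Y]$ from above. At the finish there are three kinds of active column.

1. *The experiment was run.* There are at most $K$ such columns.

2. *The experiment was not run, and $\varphi_{rj}$ was not computed.* Given Alice's record, $\chi_j$ is a fair bit. The column holds at least two predictions of wrong theories, so the conditional expectation of its number of false predictions is at least $1$.

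3. *The experiment was not run, but $\varphi_{rj}$ was computed.* Call a step a *comparison* if it is the first step after which both $\varphi_{rj}$ and some $\varphi_{ij}$, $i<r$, have been computed in a column $j$ whose experiment has not yet been run. There are at most $V$ comparisons. Each reveals a fresh fair bit, so with conditional probability $1/2$ it finds that $\varphi_{rj}$ agrees with the first wrong-theory prediction computed in that column. The expected number of these agreements is at most $\mathrm E[V]/2$. Every column of the third kind has either such an agreement or a false prediction.

Columns of the last two kinds hold at most $W$ false predictions of the first $r$ theories. Hence $\mathrm E[Y]\le\mathrm E[K+W+V/2]$, which proves (3). When $d\le2c$, the standard strategy attains the bound.

Now suppose that $d>2c$. Alice can run experiments in order, testing all survivors among the first $r$ theories after each. This also costs $2cr+d\,h(r)$. With positive probability she reaches a state with exactly one survivor, from which the remaining expected cost is $2c+2d$. She could instead find an experiment on which the survivor and $\varphi_r$ differ, and run it. This "crucial" experiment has expected cost $4c+d<2c+2d$. ∎

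## 4 How much can thinking save?

For integers $k\ge1$ and real $L\ge2$, put

$$\beta_k=\lg\frac1{1-2^{-k}},\qquad G_L(k)=\max_{0\le a\le k}a(L-a)=\begin{cases}k(L-k),&k\le L/2,\\ L^2/4,&k\ge L/2,\end{cases}$$

and

$$R_k=G_L(k)/\beta_k .$$

A fixed set of $k$ experiments can refute $r$ given wrong theories with probability $2^{-r\beta_k}$. The next theorem says that $R_k$ is the number of theories that $k$ well-chosen experiments can economically refute.

**Theorem 2** *For every $\varepsilon\in(0,1)$ there is a $\lambda_0$ such that the following hold whenever $d/c\ge\lambda_0$, for all integers $r,k\ge1$.*

*(a) If $r\le(1-\varepsilon)R_k$, then $f^*(c,d,r)\le2cr+(k+\varepsilon)d$.*

*(b) If $r\ge(1+\varepsilon)R_k$, then $f^*(c,d,r)\ge2cr+(k+1-\varepsilon)d$.*

We prove (a) in Section 5 and (b) in Section 6. We shall use the elementary facts

$$\frac{2^{-k}}{\ln2}\le\beta_k\le2^{1-k},\qquad \beta_k\ge2\beta_{k+1},\qquad \lim_{k\to\infty}2^k\beta_k=\frac1{\ln2}.$$

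They give

$$R_k=\Theta\!\left(2^kL\min\{k,L\}\right),\qquad R_k\le2^kL^2,\qquad R_{k+1}\ge2R_k. \tag{4}$$

Also, as $L\to\infty$, uniformly for $k\ge L/2-O(\lg L)$,

$$R_k=(1+o(1))\,2^k\mu_0,\qquad\text{where }\ \mu_0=(\ln2)L^2/4. \tag{5}$$

Since $R_1=L-1$, Alice can refute almost $\lg(d/c)$ theories for essentially the price of one experiment. This is why (1) cannot be uniform in $d/c$.

**Corollary 1** *(a) Let $c,d>0$ and $r\ge1$, and put $\Lambda=\lg(2+d/c)$ and $x=2+r/\Lambda$. Then*
$$f^*(c,d,r)=2cr+d\,\bigl(\lg x-\lg\min\{\Lambda,\lg x\}+O(1)\bigr),$$
*where the implied constant is absolute.*

*(b) Fix $\varepsilon\in(0,1)$. If $d/c$ is sufficiently large and $r\ge\sqrt{d/c}$, then with $\kappa=\lg r-2\lg\lg(d/c)+\lg(4/\ln2)$,*
$$\lceil\kappa-\varepsilon\rceil-\varepsilon\ \le\ \frac{f^*(c,d,r)-2cr}{d}\ \le\ \lceil\kappa+\varepsilon\rceil+\varepsilon.$$

**Proof:** By Lemma 1, the quantity $g(r,\lambda)=(f^*-2cr)/d$ is the infimum of $\mathrm E[K+(2W+V)/\lambda]$. It is therefore nonincreasing in $\lambda$, and $1\le g\le h(r)$.

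For (a), take $\lambda_0\ge4$ from Theorem 2 with $\varepsilon=1/2$, and first suppose that $\lambda\ge\lambda_0$. Let $k\ge1$ be least with $r\le R_k$. By (4), $r\le R_{k+1}/2$, and $r\ge2R_{k-2}$ if $k\ge3$. Theorem 2 and the bound $g\ge1$ give $|g-k|\le3/2$. Also by (4), $x=\Theta(2^k\min\{k,\Lambda\})$. Hence $\lg x=\Theta(k)$, and

$$k=\lg x-\lg\min\{\Lambda,\lg x\}+O(1).$$

If $\lambda<\lambda_0$, then $g(r,\lambda_0)\le g(r,\lambda)\le h(r)$. Both of these bounds, and the expression claimed for $g$, are $\lg r+O(1)$.

For (b), note that $r=2^\kappa\mu_0$ and $\kappa\ge L/2-O(\lg L)$. By (5), Theorem 2 with $\varepsilon/4$ in place of $\varepsilon$ applies. Use its first part with $k=\lceil\kappa+\varepsilon\rceil$ and its second with $k=\lceil\kappa-\varepsilon\rceil-1$. ∎

In the next two sections $\varepsilon$ is fixed. Asymptotic notation refers to $\lambda\to\infty$ (in Lemma 3, to $Q\to\infty$). It is uniform in $r$ and $k$, but may depend on $\varepsilon$.

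## 5 The "`halve-then-search`" strategy

Suppose that $r\le(1-\varepsilon)R_k$, and set

$$a=\min\{k,\lfloor L/2\rfloor\},\qquad M=(1-\varepsilon/2)R_a,\qquad N=\lceil\lambda2^{-a}L^{-4}\rceil.$$

Alice proceeds as follows.

1. She runs $k-a$ experiments, testing all survivors among the first $r$ theories after each. Let $m$ be the number that remain.
2. If $m>M$, she finishes by the standard strategy, using fresh experiments.
3. If $m\le M$, she takes $a$ groups of $N$ fresh experiments. On all of them she computes the predictions of the survivors and of $\varphi_r$. She then looks for one experiment from each group such that every survivor differs from $\varphi_r$ on at least one of the chosen experiments. If there is such a choice, she runs it. Otherwise she repeats this step.

### 5.1 Analysis of the "`halve-then-search`" strategy

**Proof of Theorem 2(a):** In steps 1 and 2 no theory is tested beyond its first false prediction. These predictions have expected cost at most $2cr$. Steps 1 and 3 together run at most $k$ experiments. It remains to show that the experiments of step 2 and the predictions of step 3 have expected cost $o(d)$.

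*Step 2.* If $a=k$, then $m=r\le M$ and this step never occurs. Otherwise $m$ is binomial, and (5) gives

$$\mathrm{Var}(m)\le\mathrm E[m]=r2^{a-k}\le(1-\varepsilon/4)M.$$

Thus $m>M$ implies $m-\mathrm E[m]\ge\varepsilon m/4$. By (2), the expected number of experiments in this step is at most

$$\mathrm{Var}(m)\,\sup_{n>M}\frac{16\,h(n)}{\varepsilon^2n^2}=O\!\left(\frac{\lg M}{M}\right)=o(1).$$

*Step 3.* By (4), one attempt costs

$$c(m+1)aN=O\!\left(c\cdot2^aL^2\cdot L\cdot\lambda2^{-a}L^{-4}\right)=O(d/L).$$

So it suffices to show that an attempt succeeds with probability $1-o(1)$.

Let $Y$ count the successful choices, and put $q=1-2^{-a}$. Then $\mathrm E[Y]=N^aq^m$. If two choices share $j$ experiments, a given survivor is refuted by both with probability

$$\psi(j)=1-2^{1-a}+2^{j-2a}.$$

The function $\psi$ is log-convex, being a nonnegative constant plus an exponential. Since $\psi(0)=q^2$ and $\psi(a)=q$, we have $\psi(j)\le q^{2-j/a}$. The overlap $J$ of two independent uniform choices is binomial with parameters $a$ and $1/N$, so

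$$\frac{\mathrm E[Y^2]}{\mathrm E[Y]^2}\le\mathrm E\!\left[q^{-mJ/a}\right]\le\left(1+\frac{q^{-m/a}}N\right)^a\le\exp\!\left(\frac{a\,q^{-m/a}}N\right).$$

From $m\le M$ we get $q^{-m/a}\le2^{(1-\varepsilon/2)(L-a)}$. The last exponent is therefore at most $L^52^{-\varepsilon L/4}=o(1)$. Hence $\Pr\{Y>0\}\ge\mathrm E[Y]^2/\mathrm E[Y^2]=1-o(1)$. ∎

## 6 Why no strategy does better

We recast Alice's task as a game on a random matrix. We first treat players with a limited number of probes, and then reduce arbitrarily large $r$ to that case.

### 6.1 A covering game

A player adaptively probes distinct entries of a matrix $A$ of independent fair bits, with $r$ rows and infinitely many columns. He may use private coins. A set $S$ of columns is a *cover* if every row has a $1$ in $S$. It is an *exposed cover* if every row has a probed $1$ in $S$.

The player may stop and name an exposed cover $S$. If he has probed $r+W$ ones in all, his *score* is

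$$Z=|S|+W/\lambda.$$

If he never names an exposed cover, $Z=\infty$. For integers $r,k\ge0$ define

$$\Delta(r,k)=\sup\ \mathrm E\left[(k+1-Z)^+\right],$$

the supremum being over all players. Clearly $\Delta(r,k)\le k+1$.

A player for $r$ rows yields a player for fewer rows, who simulates the missing rows with his coins. This increases neither the number of probes nor $W$, since $W$ is a sum of nonnegative contributions from the rows. In particular, $\Delta(r,k)$ is nonincreasing in $r$.

**Lemma 2** *For all $r,k\ge1$, we have $f^*(c,d,r)\ge2cr+d\,(k+1-\Delta(r,k))$.*

**Proof:** The matrix $A_{ij}=\varphi_{ij}\oplus\chi_j$, $i<r$, is independent of the theories $\varphi_i$ with $i\ge r$. A player can generate those theories with his coins and simulate any procedure of Alice's, probing $A_{ij}$ when she computes $\varphi_{ij}$ with $i<r$. When she finishes, he names the set of experiments she ran. His score is $K+W/\lambda$. Lemma 1 now gives $(f-2cr)/d\ge\mathrm E[Z]\ge k+1-\Delta(r,k)$. ∎

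### 6.2 Covering with few probes

**Lemma 3** *Fix $\varepsilon\in(0,1)$. Let $Q$ be a sufficiently large integer and put $\ell=\lg Q$. Suppose that $1\le k\le\ell$ and $r\beta_k\ge(1+\varepsilon)G_\ell(k)$. Then a player who makes at most $Q$ probes exposes a cover of at most $k$ columns with probability at most $\ell^{-2}$.*

A union bound over all sets of $k$ columns would need $k\ell$ in place of $G_\ell(k)$. To do better, we show that a successful set must at some moment belong to a family of only about $2^{G_\ell(k)}$ sets, while it is still very unlikely to be a cover.

**Proof:** We may assume that $r$ is the least integer satisfying the hypothesis. We may also assume that $r\le Q$, since every row must be probed. Fix the player's coins. Numbering columns in order of first use, we may assume that he uses only the first $Q$ columns. It suffices to consider sets of exactly $k$ of these, which we call $k$-sets. Time $t=0,\ldots,Q$ counts probes, with idle steps after the player stops. Write $G=G_\ell(k)$.

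If $k\le\varepsilon\ell/4$, then $r\beta_k\ge(1+\varepsilon)(1-\varepsilon/4)k\ell\ge(1+\varepsilon/2)k\ell$. The probability that any $k$-set is a cover is then at most $Q^k2^{-r\beta_k}\le2^{-\varepsilon\ell/2}$, as required.

Assume from now on that $k>\varepsilon\ell/4$. Then $\varepsilon\ell^2/8\le G\le\ell^2/4$, and

$$\mu:=r2^{-k}=(1+\varepsilon+o(1))\,G\ln2,\qquad \lg r=k+O(\lg\ell). \tag{6}$$

Put $\theta=\varepsilon/8$. Fix a positive integer $u$, depending only on $\varepsilon$, such that $\theta^22^u\mu\ge2\ell^2$ for all large $\ell$.

*Step 1: every exposed cover passes through a family of candidates.* Fix a $k$-set $S$. Let $z_i(t)$ be the conditional probability, given the first $t$ probes, that row $i$ is zero throughout $S$. It starts at $2^{-k}$, doubles with each probed $0$ of row $i$ in $S$, and drops to $0$ at the first probed $1$ there.

Call row $i$ *stubborn* for $S$ once its first $k-u$ probes in $S$ have been made and have all returned $0$. A stubborn row remains stubborn thereafter. Put $y_i(t)=2^{-u}$ if row $i$ is stubborn at time $t$, and $y_i(t)=z_i(t)$ otherwise. Thus $y_i$ is the martingale $z_i$ stopped on reaching $2^{-u}$.

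Each probe affects at most one $y_i$, and the row affected is chosen before the answer is seen. Therefore

$$\Phi(t)=\prod_{i<r}\bigl(1-\theta2^uy_i(t)\bigr)$$

is a positive martingale, with $\Phi(0)\le\exp(-\theta2^u\mu)$. For $0\le x\le\theta$ we have $1-x\ge e^{-x/(1-\theta)}$. So $\sum_iy_i(t)\le(1-\theta)^2\mu$ implies $\Phi(t)\ge\exp(-\theta(1-\theta)2^u\mu)$. By Markov's inequality this has probability at most $\exp(-\theta^22^u\mu)\le e^{-2\ell^2}$.

There are at most $(Q+1)Q^k$ pairs $(t,S)$. Hence, except with probability at most $e^{-\ell^2}$,

$$\sum_iy_i(t)>(1-\theta)^2\mu\qquad\text{for all }t\text{ and all }S. \tag{7}$$

Let $n=\lceil\ell^{7/4}\rceil$. Define $\mathcal C_t$ to be the family of $k$-sets that, at time $t$, have exactly $n$ stubborn rows and satisfy

$$\sum_iz_i(t)\ge(1-\theta)^2\mu-n.$$

This family is determined by the first $t$ probes.

Suppose that (7) holds and that $S$ is an exposed cover at time $Q$. Then every $z_i(Q)$ is $0$, so by (7) there are more than $2^u(1-\theta)^2\mu>n$ stubborn rows. Their number grows by at most one per probe, so it equals $n$ at some time $t$. At that time $\sum_i z_i(t)\ge\sum_i y_i(t)-n$, and hence $S\in\mathcal C_t$.

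On the other hand, given the first $t$ probes, any particular member of $\mathcal C_t$ is a cover with probability

$$\prod_i(1-z_i(t))\le e^{\,n-(1-\theta)^2\mu}\le2^{-(1+\varepsilon/2)G+o(\ell^2)}. \tag{8}$$

Here we used (6) and $(1-\theta)^2(1+\varepsilon)\ge1+\varepsilon/2$.

*Step 2: there are few candidates.* Let $s=\lceil\ell^{3/2}\rceil$ and $\gamma=\ell^{-1/8}$. Call $A$ *balanced* if every $s\times s$ submatrix within its first $Q$ columns has at most a fraction $1/2+\gamma$ of zeros. By averaging, the same then holds for every submatrix there with at least $s$ rows and at least $s$ columns. By Hoeffding's inequality, $A$ is unbalanced with probability at most

$$Q^{2s}e^{-2\gamma^2s^2}\le e^{-\ell^2}.$$

We claim that there is a fixed number $\Gamma=2^{G+o(\ell^2)}$ such that $|\mathcal C_t|\le\Gamma$ for every $t$ whenever $A$ is balanced. Fix such an $A$, a time $t$, and a set $S\in\mathcal C_t$.

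Split $S$ into $v=\lfloor\ell^{1/(4u)}\rfloor$ blocks of size at most $\lceil k/v\rceil$. Each stubborn row has probed zeros in all but at most $u$ columns of $S$, and these exceptions lie within some $u$ blocks. There are at most $v^u\le\ell^{1/4}$ ways to choose the blocks, so one choice serves for a set $T$ of at least $s$ stubborn rows. Let $S_1$ be the union of those blocks and let $S_0=S\setminus S_1$. Then $|S_1|=o(\ell)$, the set $S_0$ is nonempty, and every entry of $T\times S_0$ is a probed zero at time $t$.

Choose a column $j\in S_0$ with the fewest probed entries at time $t$, say $m$ of them. Let $P$ be the set of all columns with at least $m$ probed entries at that time. Then

$$S_0\subseteq P,\qquad |P|\le Q/m,\qquad m\le r.$$

As long as $|P|\ge s$, balance provides a row of $T$ with at most $(1/2+\gamma)|P|$ zeros in $P$. Record such a row, and delete from $P$ the columns in which it has a $1$. No column of $S_0$ is ever deleted. After at most

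$$1+\frac{\lg(Q/m)}{-\lg(1/2+\gamma)}\ \le\ \ell-\lg m+o(\ell)$$

rounds, we have $|P|<s$.

Since $A$ and $t$ are fixed, $j$ determines $m$ and the initial $P$, and the recorded sequence then determines the final $P$. Every recorded row is one of the $m$ rows probed in column $j$. For a given $j$, the number of possible sequences is therefore at most

$$O(\ell)\cdot m^{\,\ell-\lg m+o(\ell)}=2^{(\lg m)(\ell-\lg m)+o(\ell^2)}\le2^{G+o(\ell^2)}.$$

The last inequality uses $\lg m\le\lg r=k+O(\lg\ell)$ and the definition of $G$. To finish specifying $S$, we give $j$, the subset $S_0$ of the final $P$, and $S_1$. These have at most $Q\cdot2^s\cdot(Q+1)^{o(\ell)}=2^{o(\ell^2)}$ possibilities. This proves the claim.

*Step 3: the union bound.* If the player succeeds, then (7) fails, or $A$ is unbalanced, or for some $t$ the family $\mathcal C_t$ has size at most $\Gamma$ and contains a cover. For each $t$, the event $|\mathcal C_t|\le\Gamma$ depends only on the first $t$ probes, so we may condition on those probes and apply (8). The probability of success is at most

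$$2e^{-\ell^2}+(Q+1)\,\Gamma\,2^{-(1+\varepsilon/2)G+o(\ell^2)}=2^{-\Omega(\ell^2)}. \qquad ∎$$

### 6.3 Removing one experiment at a time

When $r$ is very large, a player with a low score must commit himself to some column after seeing relatively few ones. That column can then do little more than halve the number of uncovered rows.

**Lemma 4** *Let $k\ge1$, $w=\lceil\lambda(k+1)\rceil$ and $s_k=(k+1)w$. If $r\ge s_k$, then*
$$\Delta(r,k)\le\mathrm E\left[\Delta(X,k-1)\right],$$
*where $X$ is binomial with parameters $r-s_k$ and $1/2$.*

**Proof:** Fix a player. Let $\sigma$ be the first time at which some column has $w$ probed ones, and let $j$ be that column.

Suppose that the final score satisfies $Z<k+1$. Then $|S|\le k$ and $W<w$, so fewer than $w$ probed ones lie outside $S$. At least $r\ge kw$ probed ones lie inside $S$, so $\sigma$ is finite. Column $j$ must belong to $S$. Moreover, at most $kw+w=s_k$ ones have been probed by time $\sigma$.

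It therefore suffices to bound the conditional expectation of $(k+1-Z)^+$, given any history up to a finite time $\sigma$ that contains at most $s_k$ ones. At least $r-s_k$ rows then have no probed $1$. Let $I$ be the set of those rows with no probed $1$ whose entry in column $j$ is $0$. For each row with no probed $1$, that entry is either a probed $0$ or an unprobed fair bit. Hence $|I|$ stochastically dominates $X$.

Condition further on all of column $j$. We build a player for a fresh matrix, with rows indexed by $I$ and columns indexed by the columns other than $j$. He simulates the original player from time $\sigma$ onward, and handles each probe as follows.

- A probe in column $j$ is answered from the conditioned values.
- Any other probe outside the rows $I$ is answered by a coin flip.
- Every remaining probe is passed to the fresh matrix.

Since probes are never repeated, the simulated run has the correct conditional distribution.

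If that run ends with $Z<k+1$, the new player names $S\setminus\{j\}$. Every row of $I$ has a probed $1$ in $S$, which was found after time $\sigma$ and is not in column $j$. So the named set is an exposed cover of the fresh matrix. The new value of $W$ is at most the old one, and the new score $Z'$ is at most $Z-1$.

Thus $(k+1-Z)^+\le(k-Z')^+$, whose conditional expectation is at most $\Delta(|I|,k-1)$. Averaging over column $j$ and using the monotonicity of $\Delta$ completes the proof. ∎

### 6.4 The lower bound

**Proof of Theorem 2(b):** By Lemma 2, it suffices to show that $\Delta(r,k)=o(1)$ whenever $r\ge(1+\varepsilon)R_k$. Put $b=\lceil L+4\lg L\rceil$.

*Case 1: $k\le b$.* We prove the conclusion under the weaker assumption $r\ge(1+\varepsilon/4)R_k$. By monotonicity we may take $r=\lceil(1+\varepsilon/4)R_k\rceil$, which is $O(\lambda L^6)$ by (4). Let $Q=\lceil\lambda L^7\rceil$ and $\ell=\lg Q$.

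A player with $Z<k+1$ names at most $k$ columns and probes fewer than $r+\lambda(k+1)<Q/4$ ones. His successive answers are independent fair bits. By Hoeffding's inequality, the probability that he makes more than $Q$ probes and sees so few ones is at most $e^{-Q/8}$.

We have $k\le\ell$ and $\ell=(1+o(1))L$. The substitution $a\mapsto aL/\ell$ in the definition of $G_\ell$ shows that $G_\ell(k)\le(\ell/L)^2G_L(k)$. Hence $r\beta_k\ge(1+\varepsilon/8)G_\ell(k)$, and Lemma 3 applies to the first $Q$ probes. We obtain

$$\Delta(r,k)\le(k+1)\left(e^{-Q/8}+\ell^{-2}\right)=o(1).$$

*Case 2: $k>b$.* For $j\ge b$ define

$$r_j=\left\lceil2^j\mu_0\left(1+\frac\varepsilon2-\frac1j\right)\right\rceil.$$

By (5), $r\ge r_k$ and $r_b\ge(1+\varepsilon/4)R_b$.

Let $j>b$. Then $r_j/2-r_{j-1}\ge2^j\mu_0/(2j^2)-1$. Also $2^j/j^4\ge2^b/b^4=\Omega(\lambda)$, so $s_j=O(\lambda j^2)=O(2^j/j^2)$. Since $\mu_0\to\infty$, for large $\lambda$ we have

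$$\frac{r_j-s_j}2-r_{j-1}\ \ge\ \frac{2^j\mu_0}{4j^2}.$$

Apply Lemma 4 to $(r_j,j)$. The variable $X$ has variance at most $r_j/4\le2^j\mu_0/2$, so Chebyshev's inequality gives

$$\Pr\{X<r_{j-1}\}\le8j^42^{-j}/\mu_0\le j^42^{-j}.$$

Since $\Delta(\cdot,j-1)$ is nonincreasing and at most $j$,

$$\Delta(r_j,j)\le\Delta(r_{j-1},j-1)+j^52^{-j}.$$

Summing these inequalities and using Case 1, we conclude that

$$\Delta(r,k)\le\Delta(r_b,b)+\sum_{j>b}j^52^{-j}=o(1). \qquad ∎$$

## 7 How the strategies compare when $r$ is unknown

The strategy of Section 5 stakes its thinking on one value of $r$. Suppose instead that Alice has a prior $p_0\ge p_1\ge\cdots$ on the correct index, and must use one procedure for all of them. Define the procedure's *overhead* $F$, and a benchmark $H$, by

$$F=\sum_{r\ge0}p_r\,\frac{f(c,d,r)-2cr}{d},\qquad H=\sum_{r\ge0}p_r\lceil\lg(r+1)\rceil.$$

The number $H$ is the optimal expected length of a one-to-one binary code for $r$ when leading zeros are ignored. The counting argument below is the familiar one for one-to-one codes; see Wyner (1972) and Alon and Orlitsky (1994).

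**Theorem 3** *Let the prior be nonincreasing, with $H<\infty$.*

*(a) For all $c,d>0$, every procedure has $F\ge H$.*

*(b) The standard strategy has $F\le H+2$, and it minimizes $F$ when $d\le2c$.*

*(c) For a fixed prior, the infimum of $F$ over all procedures tends to $H$ as $d/c\to\infty$.*

**Proof:** For (a), fix the whole table of predictions and Alice's coins. Her choice of experiments is then a binary decision tree. Let $K_r$ be the value of $K$ when $\varphi_r$ is correct, with $K_r=\infty$ if she never finishes. Cut the tree at depth $k$, so that each theory leads to one of at most $2^k$ leaves.

If $r<r'$ lead to the same leaf, then $\varphi_r$ and $\varphi_{r'}$ agree on all experiments along the way, and so $K_{r'}>k$. Hence at most $2^k$ indices satisfy $K_r\le k$. It follows that, for every $n$,

$$\sum_{r<n}K_r\ \ge\ \sum_{r<n}\lceil\lg(r+1)\rceil.$$

Multiply by $p_{n-1}-p_n\ge0$, sum over $n\ge1$, and take expectations. By Lemma 1, $F\ge\sum_rp_r\mathrm E[K_r]\ge H$.

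Part (b) follows from (2) and Theorem 1.

For (c), fix an integer $b\ge1$. Alice first computes the predictions of the first $2^b$ theories on successive experiments. She continues until she has found, for each $t=1,\ldots,b$, an experiment on which every $\varphi_i$ with $i<2^b$ predicts the $t$th least significant binary digit of $i$. The expected number $C_b$ of predictions in this search is finite and depends only on $b$. She then follows the standard strategy, using these $b$ experiments first and fresh ones afterwards.

After the search, each wrong theory needs at most two new predictions in expectation. If $r<2^b$, the first $\lceil\lg(r+1)\rceil$ experiments suffice to refute every earlier theory. If $r\ge2^b$, the expected number of experiments is at most $b+h(r)\le\lceil\lg(r+1)\rceil+h(r)$. Therefore

$$F\le H+\frac{C_b}{\lambda}+\sum_{r\ge2^b}p_r\,h(r).$$

Let $\lambda\to\infty$ and then $b\to\infty$. The last sum tends to zero by (2), since $H<\infty$. ∎

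## 8 Conclusions

In the model of Rivest and Sloan, with independent fair predictions and free planning, we have shown that

- the standard strategy is exactly optimal if and only if an experiment costs at most two predictions;
- the least cost of refuting $r$ theories is given to within $O(d)$ by one formula, for all $c$, $d$ and $r$;
- for large $d/c$, the least cost beyond $2cr$ is a staircase in $r$, with steps of height $(1+o(1))d$ at $r=(1+o(1))R_k$; and
- under a nonincreasing prior with $H<\infty$, no procedure saves more than $2d$ on average over the standard strategy.

We have not determined the exact cost for a fixed ratio $d/c>2$, nor its precise behavior inside the windows $r=(1+o(1))R_k$. The search in Section 5 is exhaustive, and it would be interesting to know how much of its saving survives when planning also has a price.
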